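\documentclass[10pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{geometry,amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\CW}{\mathrm{CW}}
\newcommand{\AR}{\widetilde{\mathrm{R}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\ob}{\overline{\omega}}

\title{Dual Exponent $1/2$ from a Fixed Direct Sum\\ of Coppersmith--Winograd Tensors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract.}
Christandl, Le Gall, Lysikov and Zuiddam proved barriers for the rectangular matrix multiplication algorithms that a fixed intermediate tensor can give. We give two constructions, over the complex numbers, that limit how far these barriers can be strengthened. First, the direct sum of $500$ copies of the Coppersmith--Winograd tensor $\CW_2$ gives the best known bounds $\alpha\ge 1/2$ and $\omega\le 9/4$ with no loss, although it is irreversible. It also gives $\omega(p)\le 1+p+1/(4p)$ for $1/2\le p\le 3/2$. Second, the largest dual exponent obtainable from a single tensor $\CW_q$ is $2/\log_2(q+2)+O(1/q)$, and the barrier is within $O(1/q)$ of it. Both results are unconditional.

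\tableofcontents

\section{Introduction}

Does an irreversible intermediate tensor have to give a slower matrix multiplication algorithm?

Let $\omega(p)$ be the exponent of multiplying an $n\times n$ matrix by an $n\times\lceil n^p\rceil$ matrix over $\mathbb{C}$. Let $\omega=\omega(1)$, and let the dual exponent $\alpha$ be the largest $p$ with $\omega(p)=2$. The best known upper bound is $\omega(p)\le\ob(p)$, where
\[
\ob(p)=\begin{cases}2&\text{if }0\le p\le 1/2,\\ 1+p+\frac1{4p}&\text{if }p\ge 1/2\end{cases}
\]
\cite{OAIa,Uzn,ABZ,Li}. In particular $\omega\le 9/4$ and $\alpha\ge 1/2$.

A tensor is irreversible if its asymptotic subrank is smaller than its asymptotic rank. The barriers of Christandl, Le Gall, Lysikov and Zuiddam \cite{CLLZ} measure how far such a tensor must stay from $\omega=2$ and $\alpha=1$. There are two natural ways to try to strengthen them. One could try to show that irreversibility also keeps a tensor away from $\ob(p)$. One could also try to improve the numerical values for the Coppersmith--Winograd tensors. We show that the first is impossible, even for tensors of minimal border rank. We also show that, for the dual exponent, the second can gain at most $O(1/q)$ on $\CW_q$.

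\subsection{What does an intermediate tensor give?}

We write $\langle \ell,m,n\rangle=\sum_{i\le\ell,\,j\le m,\,k\le n}x_{ij}y_{jk}z_{ki}$ for the matrix multiplication tensor and $\langle r\rangle$ for the unit tensor. We write $\le$ for restriction and $\AR$ for asymptotic rank. The $x$-, $y$- and $z$-variables form legs $1$, $2$ and $3$. The best bound obtainable by a \emph{$T$-method} in the sense of \cite{CLLZ} is
\[
\omega_T(p)=\inf\bigl\{k\log_n\AR(T)-\log_n s \;:\; \langle n,n,m\rangle^{\oplus s}\le T^{\otimes k},\ n\ge 2,\ m\ge n^p\bigr\}.
\]
It satisfies $\omega_T(p)\ge\omega(p)$. We put $\alpha_T=\sup\{p:\omega_T(p)=2\}$, with $\sup\emptyset=0$.

Our intermediate tensors are built from the Coppersmith--Winograd tensors \cite{CW}
\[
\CW_q=x_{q+1}y_0z_0+x_0y_{q+1}z_0+x_0y_0z_{q+1}+\sum_{i=1}^q(x_0y_iz_i+x_iy_0z_i+x_iy_iz_0),
\]
which have border rank and asymptotic rank $q+2$. The smallest one is
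\[
W=\CW_0=x_1y_0z_0+x_0y_1z_0+x_0y_0z_1 .
\]
The bilinear forms $y_1z_2+y_2z_1$ and $y_1z_1+y_2z_2$ are congruent over $\mathbb{C}$, so $\CW_2\cong W\otimes W$.

\subsection{History of the barriers and of the algorithms}

Ambainis, Filmus and Le Gall \cite{AFL} proved a barrier for the laser method, and Alman and Vassilevska Williams \cite{AW} proved one for monomial degenerations. Barriers for arbitrary degenerations are due to Alman \cite{Alm} and to Christandl, Vrana and Zuiddam \cite{CVZ} in the square case, and to \cite{CLLZ} in the rectangular case. We write $B(T)$ for the upper bound on $\alpha_T$ that \cite{CLLZ} derive from Strassen's support functionals (see Section~\ref{sec:large}). For example, $B(\CW_2)\approx0.62$.

On the algorithmic side, the laser method on $\CW_q$ reached $\alpha>0.321334$ \cite{VXXZ}. OpenAI \cite{OAIb} then introduced a way to separate tensors that share one leg. With auxiliary group tensors, this gave $\omega<2.258$ from $\CW_1$, and $\alpha>0.465$ from tensors of border rank at most three. The bound $\omega\le9/4$ \cite{OAIa} applies separation to polynomial multiplication instead. It was extended to rectangular matrices by Uzna\'nski \cite{Uzn}, by Amanov, van den Berg and Zuiddam \cite{ABZ} and by Li \cite{Li}.

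These proofs of $\omega(p)\le\ob(p)$ let the degree of the polynomials tend to infinity. As noted in \cite[Section 1.4.1]{ABZ}, the barriers become trivial in that limit. So these proofs do not tell us whether a fixed irreversible tensor of minimal border rank can reach $\ob(p)$. A matching bound $\alpha\le1/2$ has been claimed (see the introduction of \cite{kwise}). We do not use it.

\subsection{New limits on the barriers}

\begin{theorem}\label{thm:main}
Let $T=W^{\oplus 23}$ or $T=\CW_2^{\oplus 500}$. Then $\omega_T(p)\le\ob(p)$ for $0\le p\le 3/2$. In particular,
\[
\alpha_T\ge\tfrac12\qquad\text{and}\qquad\omega_T(1)\le\tfrac94 .
\]
For $p>3/2$, the bound $\omega_T(p)\le\ob(p)$ holds for $T=W^{\oplus r}$ whenever $2r\ge e^{2p+2}$.
\end{theorem}

Both fixed tensors have minimal border rank and are irreversible, and both have $B(T)<0.932$. So the barriers apply to them, and yet they lose nothing against the best known algorithms. If $\alpha=1/2$ and $\omega=9/4$, they are exactly optimal for these two exponents. Conversely, a theorem that irreversible tensors of minimal border rank never attain $\alpha$, or never attain $\omega$, would prove $\alpha>1/2$ or $\omega<9/4$ respectively.

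The point of Theorem~\ref{thm:main} is that finitely many copies suffice. For any nonzero tensor $S$, the sum $S^{\oplus r}$ restricts to $\langle r\rangle$, and this gives $\ob(p)+O(1/\log r)$. To remove the error term one has to extract the full value of $S$. If $\omega=9/4$, then no number of copies of $\CW_{100}$ attains $9/4$ (Remark~\ref{rem:100}).

Our second result concerns a single Coppersmith--Winograd tensor.

\begin{theorem}\label{thm:large}
For every $q\ge2$,
\[
\frac{2}{\log_2(q+2)}-\frac{7}{q+2}\;\le\;\alpha_{\CW_q}\;\le\;B(\CW_q)\;\le\;\frac{2}{\log_2(q+2)}+\frac{4}{q+2}.
\]
In particular, $\alpha_{\CW_q}/B(\CW_q)\to1$ as $q\to\infty$.
\end{theorem}

\subsubsection{Numerical illustration}

Table~\ref{tab} shows how much room is left for a better barrier. Its last three rows use the sharper estimates \eqref{eq:upper} and \eqref{eq:lower}.

\begin{table}[ht]
\centering
\begin{tabular}{lll}
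\toprule
$T$ & $\alpha_T\ge$ & $B(T)\le$\\
\midrule
$\CW_2^{\oplus500}$ & $0.5$ & $0.932$\\
$\CW_{100}$ & $0.277$ & $0.320$\\
$\CW_{1000}$ & $0.198$ & $0.203$\\
$\CW_{10000}$ & $0.1503$ & $0.1508$\\
\bottomrule
\end{tabular}
\caption{No valid barrier on the dual exponent lies below the middle column.}
\label{tab}
\end{table}

\subsubsection{The main inequality in tensor language}

A \emph{spectral point} is a map $F$ from tensors to nonnegative reals that is $\le$-monotone, $\oplus$-additive and $\otimes$-multiplicative, with $F(\langle1\rangle)=1$. It has exponents $\gamma_{ij}=\gamma_{ji}\in[0,1]$, one for each pair of legs, such that
\[
F(\langle\ell,m,n\rangle)=\ell^{\gamma_{13}}m^{\gamma_{12}}n^{\gamma_{23}}
\]
\cite{Str88}. For a probability vector $u=(u_1,u_2,u_3)$ with positive entries, put
\[
\lambda=\lambda(F,u)=1-4\sum_{i<j}\gamma_{ij}u_iu_j,
\qquad
A(u)=\begin{cases}3.8&\text{if }\min_iu_i\ge1/4,\\ 1+1/\min_iu_i&\text{otherwise.}\end{cases}
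\]
The known rectangular bounds amount to $\lambda\ge0$. We show that $F(W)$ can fall below the border rank of $W$ only in proportion to the slack in that inequality.

\begin{theorem}\label{thm:W}
For every spectral point $F$ and every positive probability vector $u$, we have $\lambda\ge0$ and
\[
\ln F(W)\ \ge\ \ln2-A(u)\,\lambda .
\]
\end{theorem}

The linear dependence on $\lambda$ is what makes finitely many copies enough. An error of order $\sqrt\lambda$, or even $\lambda\ln(1/\lambda)$, would not imply Theorem~\ref{thm:main}.

To prove Theorem~\ref{thm:W}, we multiply $W$ by many polynomial multiplication tensors and cut each of them repeatedly into a direct sum of two. The position of a cut is allowed to depend on the term of $W$. The resulting summands then favour different terms of $W$, and in the end we keep one term in each. A random walk on three rays decides where to cut. Making a polynomial longer is free in our accounting, and making it shorter costs a multiple of $\lambda$. We reuse the same polynomial for as long as possible, so that most changes cancel and the expected total cost stays bounded.

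\subsubsection{What remains open}

We do not improve the bounds on $\omega$ or $\alpha$. We also do not decide whether a single copy of $\CW_2$ gives $\alpha\ge1/2$. That would follow from Theorem~\ref{thm:W} with $\ln2$ in place of $3.8$. We have not optimised the numbers $23$ and $500$.

\subsection{Overview of the next sections}

Section~\ref{sec:algs} states the results that we use and turns spectral inequalities into $T$-methods. Section~\ref{sec:W} proves Theorems~\ref{thm:W} and~\ref{thm:main}. Section~\ref{sec:large} evaluates the barrier and proves Theorem~\ref{thm:large}.

\section{Algorithms from spectral inequalities}\label{sec:algs}

We use two facts from Strassen's theory \cite{Str88}. The first is duality: if $F(S)\le F(T)$ for all spectral points $F$, then $S^{\otimes N}\le T^{\otimes N}\otimes\langle2^{o(N)}\rangle$. In particular $\AR(T)=\max_FF(T)$.

The second is that spectral points are monotone under degeneration. The degenerations that we construct are all of the following kind. Give each variable an integer weight so that every term has nonnegative total weight, and keep the terms of weight zero.

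\begin{lemma}\label{lem:method}
Let $T$ be a tensor with $\langle2\rangle\le T^{\otimes2}$, and let $\nu>0$ and $p\ge0$. Suppose that
\[
\ln F(T)\ge\nu\,(\gamma_{12}+\gamma_{13}+p\gamma_{23})
\]
for every spectral point $F$. Then $\omega_T(p)\le\nu^{-1}\ln\AR(T)$.
\end{lemma}

\begin{proof}
Let $n\ge2$, $m=\lceil n^p\rceil\le2n^p$ and $k=\lceil\nu^{-1}\ln n\rceil+2$. Since $F(T)^2\ge2$, we have
\[
F(\langle n,n,m\rangle)\le2n^{\gamma_{12}+\gamma_{13}+p\gamma_{23}}\le F(T^{\otimes k})
\]
for every $F$. Duality and $\langle2\rangle\le T^{\otimes2}$ give $\langle n^N,n^N,m^N\rangle\le T^{\otimes(kN+o(N))}$. Hence $\omega_T(p)\le k\log_n\AR(T)$. Now let $n\to\infty$.
\end{proof}

The hypothesis $\langle2\rangle\le T^{\otimes2}$ holds for every $T=\CW_q^{\oplus r}$. Indeed, $T$ restricts to both $\langle2,1,1\rangle$ and $\langle1,2,1\rangle$, and $\langle2\rangle\le\langle2,2,1\rangle$.

\subsubsection*{Polynomial multiplication}

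From now on $\{i,j,k\}=\{1,2,3\}$, and $e_1,e_2,e_3$ are the standard basis vectors of $\mathbb{R}^3$. Let $v$ be a vector whose entries $v_j,v_k$ are positive integers. We write $C_i(v)$ for the zero-one tensor with support
\[
\{(s_1,s_2,s_3)\in\mathbb{Z}^3:\ 0\le s_j<v_j,\ \ 0\le s_k<v_k,\ \ s_i=s_j+s_k\}.
\]
This is polynomial multiplication with the product on leg $i$. The entry $v_i$ is ignored. By interpolation, $C_i(v)$ has rank at most $v_j+v_k-1$.

The next theorem is due to OpenAI \cite{OAIb,OAIa}. We use it in the form given in \cite[Lemmas 4.6 and 4.10]{ABZ}.

\begin{theorem}\label{thm:cited}
Let $F$ be a spectral point with $\gamma=\gamma_{ij}>0$.
\begin{enumerate}
\item[(i)] Suppose that $T_1,\dots,T_m$ have pairwise disjoint variables on leg $i$ and on leg $j$. They may share variables on leg $k$. Then $F(T_1+\dots+T_m)^{1/\gamma}\ge\sum_lF(T_l)^{1/\gamma}$.
\item[(ii)] For fixed $v_k$, the function $v_j\mapsto F(C_i(v))^{1/\gamma}$ is concave on the positive integers.
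\end{enumerate}
\end{theorem}

\section{Direct sums that reach the best known exponents}\label{sec:W}

Fix a spectral point $F$ and a positive probability vector $u$. We begin with two reductions for the proof of Theorem~\ref{thm:W}.

Suppose that one exponent vanishes, say $\gamma_{23}=0$. Then $\lambda\ge1-4u_1(1-u_1)\ge0$. The tensor $W\otimes\langle1,1,2\rangle$ consists of two copies of $W$ that share leg $1$. Zero out $y$- and $z$-variables so that only $x_1y_0z_0$ remains of the first copy and only $x_0y_1z_0$ of the second. This leaves $\langle2\rangle$, so $F(W)\ge2$ and the theorem holds. We may therefore assume that all $\gamma_{ij}$ are positive.

By continuity, we may also assume that $u$ is rational.

\subsection{Twisted polynomial multiplication}

The terms of $W$ have index triples $f=e_1,e_2,e_3$. We let the lengths of the polynomials depend on $f$.

\begin{definition}
A \emph{factor} on leg $i$ is a triple of integers $c=(v_j,v_k,\eps)$ such that $v_j$, $v_k$, $v_j+\eps$ and $v_k+\eps$ are all positive. We call $\eps$ its \emph{twist}.

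For a finite list $\cL$ of factors we define a zero-one tensor $W[\cL]$. Its variables on leg $l$ are indexed by a bit $f_l$ together with one integer $s_l$ for each factor. A triple of variables is in the support if $f_1+f_2+f_3=1$ and, for every $i$ and every factor $(v_j,v_k,\eps)$ on leg $i$, the integers belonging to that factor satisfy
\[
0\le s_j<v_j+\eps f_j,\qquad0\le s_k<v_k+\eps f_k,\qquad s_i=s_j+s_k .
\]
\end{definition}

If all twists are zero, then $W[\cL]$ is the product of $W$ with the tensors $C_i(v)$. In general, keeping only the terms with $f=e_t$ gives
\begin{equation}\label{eq:block}
W[\cL]\ \ge\ \bigotimes_{c\in\cL}C_i(v+\eps e_t)\qquad(t=1,2,3),
\end{equation}
where $i$, $v$ and $\eps$ are those of the factor $c$.

Without twists, the next lemma is the familiar toric degeneration given by a convex piecewise linear function. The relation $f_j+f_k=1-f_i$ lets us move the break point.

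\begin{lemma}\label{lem:cut}
Let $c'$ and $c''$ be factors on the same leg, and let $c=c'+c''$. For every list $\cL$,
\[
F(W[c,\cL])\ \ge\ F(W[c',\cL])+F(W[c'',\cL]).
\]
\end{lemma}

\begin{proof}
Let the leg be $i$, and write $c'=(v_j',v_k',\eps')$ and $c''=(v''_j,v''_k,\eps'')$. For the integers $s_1,s_2,s_3$ that belong to $c$, put
\begin{gather*}
d_j=s_j-v'_j-\eps'f_j+\tfrac12,\qquad d_k=s_k-v'_k-\eps'f_k+\tfrac12,\\
d_i=s_i-v'_j-v'_k-\eps'(1-f_i)+1 .
\end{gather*}
Each $d_l$ depends only on the variable on leg $l$. The numbers $d_j$ and $d_k$ are nonzero, and $d_i=d_j+d_k$ on the support.

Give the variables on legs $j$, $k$ and $i$ the weights $2|d_j|$, $2|d_k|$ and $-2|d_i|$. By the triangle inequality every term has nonnegative weight. The weight is zero exactly when $d_1,d_2,d_3$ are all negative or all positive. These two classes of terms use disjoint variables on every leg, so we obtain their direct sum.

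The negative class is given by $0\le s_l<v'_l+\eps'f_l$ for $l=j,k$, so it is $W[c',\cL]$. The positive class is given by $0\le d_l-\frac12<v''_l+\eps''f_l$ for $l=j,k$. In the coordinates $d_j-\frac12$, $d_k-\frac12$ and $d_i-1$ it is $W[c'',\cL]$.
\end{proof}

\subsection{The value of a twist}

Apply Lemma~\ref{lem:cut} with zero twists and cancel $F(W)$. This shows that $v\mapsto F(C_i(v))$ is superadditive. It also lies between $1$ and $v_j+v_k$. By Fekete's lemma, the limit
\[
\Pi_i(v)=\lim_{N\to\infty}\frac{F(C_i(Nv))}{N}
\]
exists for positive rational $v_j,v_k$, where $N$ runs through the multiples of a common denominator. The function $\Pi_i$ is positive, superadditive and homogeneous of degree one.

Put $\pi_i=\Pi_i(u)$. For $j\ne i$ and rational $\beta>\max(0,1-2u_j)$, define
\[
V_{ij}(\beta)=\ln\frac{\Pi_i\bigl(u+\frac{\beta-1}{2}e_j\bigr)}{\pi_i},
\qquad
\Phi_{ij}(\beta)=\gamma_{ij}\ln\beta+\frac12\Bigl(1-\frac1\beta\Bigr)\ln\frac{\pi_j}{\pi_i}.
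\]
We compare these two functions, first for $\beta\ge1$ and then for $\beta$ slightly below $1$. The first comparison uses a version of the tripling degeneration of \cite{OAIa} with two different lengths.

\begin{lemma}\label{lem:pos}
If $\beta\ge1$, then $V_{ij}(\beta)\ge\Phi_{ij}(\beta)$.
\end{lemma}

\begin{proof}
Fix the length $w$ on leg $k$, and write $\gamma=\gamma_{ij}$. Let $g(\ell)$ be $F(C_i(v))^{1/\gamma}$ for $v_j=\ell$ and $v_k=w$. Let $g^*(\ell)$ be $F(C_j(v))^{1/\gamma}$ for $v_i=\ell$ and $v_k=w$. For positive integers $\ell,\ell^*,M$ and $D=\ell+\ell^*+w-1$, we claim that
\begin{equation}\label{eq:tile}
g(MD)\ge M\bigl(g(\ell)+g^*(\ell^*)\bigr).
\end{equation}

Divide the indices on leg $j$ into consecutive intervals of alternating lengths $\ell$ and $\ell^*+w-1$. Divide those on leg $i$ into intervals of alternating lengths $\ell+w-1$ and $\ell^*$; the last of these is incomplete. On both legs, number the intervals from $0$. Every term has $0\le s_i-s_j<w$. So if $s_j$ lies in an even interval, or if $s_i$ lies in an odd interval, then the two intervals have the same number.

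Give weight $1$ to the odd intervals on leg $j$, weight $-1$ to the odd intervals on leg $i$, and weight $0$ to all other variables. Then every term has nonnegative weight, and the terms of weight zero are those whose two intervals have the same number. Each of the $M$ even pairs is a copy of $C_i$ with lengths $\ell,w$. Each of the $M$ odd pairs is a copy of $C_j$ with lengths $\ell^*,w$, after reversing both intervals. Theorem~\ref{thm:cited}(i) gives \eqref{eq:tile}.

By Theorem~\ref{thm:cited}(ii), the increments of $g$ do not increase. Hence \eqref{eq:tile}, for $M\to\infty$, shows that every increment is at least $(g(\ell)+g^*(\ell^*))/D$.

Now take $(\ell^*,\ell,w)=N(u_i,u_j,u_k)$, so that $D<N$, and write $\beta=1+2\eps$. By the weighted AM--GM inequality,
\[
g(\ell+N\eps)\ \ge\ (1+\eps)\,g(\ell)+\eps\,g^*(\ell^*)\ \ge\ \beta\,g(\ell)^{1-\eps/\beta}\,g^*(\ell^*)^{\eps/\beta}.
\]
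Raise this to the power $\gamma$, divide by $N$ and let $N\to\infty$. Since $\eps/\beta=\frac12(1-1/\beta)$, the lemma follows.
\end{proof}

Put
\[
\chi_{ij}=2\gamma_{ij}+\ln\frac{\pi_j}{\pi_i},\qquad\lambda_i=1-u_j\chi_{ij}-u_k\chi_{ik}.
\]
Then $\Phi_{ij}(1+2\eps)=\eps\chi_{ij}+O(\eps^2)$. In the rest of this section, implied constants depend only on $F$ and $u$.

\begin{lemma}\label{lem:neg}
We have $\lambda_i\ge0$ and $\sum_iu_i\lambda_i=\lambda$. Moreover, as a rational number $\rho>1$ tends to $1$,
\[
V_{ij}(1/\rho)\ \ge\ \Phi_{ij}(1/\rho)-(\rho-1)\frac{\lambda_i}{2u_j}-O\bigl((\rho-1)^2\bigr).
\]
\end{lemma}

\begin{proof}
The terms $u_iu_j\ln(\pi_j/\pi_i)$ cancel in pairs, which gives $\sum_iu_i\lambda_i=\lambda$.

Let $\delta>0$ be small and rational. By homogeneity,
\[
\Pi_i(u-\delta e_j)=\Bigl(1-\frac{\delta}{u_j}\Bigr)\,\Pi_i\Bigl(u+\frac{\delta u_k}{u_j-\delta}\,e_k\Bigr).
\]
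Lemma~\ref{lem:pos} for the pair $i,k$ now gives
\[
V_{ij}(1-2\delta)\ \ge\ -\frac{\delta}{u_j}+\frac{\delta u_k}{u_j}\chi_{ik}-O(\delta^2)\ =\ -\delta\chi_{ij}-\frac{\delta\lambda_i}{u_j}-O(\delta^2).
\]
Taking $1-2\delta=1/\rho$ proves the stated bound.

Lemma~\ref{lem:pos} also gives $V_{ij}(1+2\delta)\ge\delta\chi_{ij}-O(\delta^2)$. Superadditivity gives
\[
\Pi_i(u+\delta e_j)+\Pi_i(u-\delta e_j)\le2\pi_i,
\]
so $V_{ij}(1+2\delta)+V_{ij}(1-2\delta)\le0$. Letting $\delta\to0$ shows that $\lambda_i\ge0$.
\end{proof}

In particular, we have recovered the known inequality $\lambda\ge0$.

\subsection{A random walk on three rays}

We now describe a random sequence of cuts. The walk that drives it is a discrete analogue of Walsh's diffusion on a union of rays \cite{Wal}.

We describe a factor by a \emph{size} $a>0$ and a \emph{shape} $\beta>0$. They stand for the triple
\begin{equation}\label{eq:scale}
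Na\,\Bigl(u_j,\;u_k,\;\frac{\beta-1}{2}\Bigr),
\end{equation}
where $N$ is a large integer that will be chosen later. This triple is linear in $(a,a\beta)$.

Fix a rational $\rho>1$ with $1-1/\rho<2\min_iu_i$. The two \emph{halves} of $(a,\beta)$ are
\[
(a',\beta')=\Bigl(\frac{a}{1+\rho},\;\rho\beta\Bigr)\qquad\text{and}\qquad(a',\beta')=\Bigl(\frac{\rho a}{1+\rho},\;\frac\beta\rho\Bigr).
\]
Summing over the two halves, we have
\begin{equation}\label{eq:halves}
\sum a'=a,\qquad\sum a'\beta'=a\beta .
\end{equation}

Fix a number of steps $n$. Start with $n$ factors on each leg, all with $a=\beta=1$. One factor on each leg is \emph{active}. The walk has a \emph{depth} $m\ge0$, which is initially $0$. At positive depth it also has a current leg. We write $b=\rho^{-m}$. Each step is of one of two kinds.

\begin{itemize}
\item \emph{Departure.} If $m=0$, choose the current leg to be $i$ with probability $u_i$, and set $m=1$. The factors do not change.
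\item \emph{Cut.} If $m\ge1$, let $(a,\beta)$ be the active factor on the current leg. Replace it by one of its halves $(a',\beta')$, and replace $b$ by $b'=b\beta'/\beta$. The half is chosen with probability
\begin{equation}\label{eq:prob}
\frac{a'}{a}\cdot\frac{1+b'}{1+b}.
\end{equation}
If $\beta'=1/\rho$, the factor is \emph{retired} and is never changed again. An unused factor on the same leg then becomes active.
\end{itemize}

The two probabilities \eqref{eq:prob} add up to $1$ by \eqref{eq:halves}. There are fewer than $n$ cuts, so we never run out of factors. An active factor always has $\beta\ge1$. It stays active, with the shape it has reached, when the walk returns to depth $0$.

Put
\[
\tau=\frac{1-b}{1+b},\qquad P=(1-\tau)\,u+\tau e_i,
\]
where $i$ is the current leg; at depth $0$ we have $P=u$. After the $n$ steps, draw $t\in\{1,2,3\}$ from the final distribution $P$. Let $m_n$ and $\tau_n$ be the final values of $m$ and $\tau$, and let $K$ be the number of departures. Let $\eta=(\rho-1)/(\rho+1)$ be the value of $\tau$ at depth $1$. Summing over the final factors on leg $i$, put
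\[
L_i=\sum\ln\beta,\qquad G_i=\sum\Bigl(1-\frac1\beta\Bigr),\qquad R_i=(\rho-1)\cdot\#\{\text{retired factors on leg }i\}.
\]

\begin{lemma}\label{lem:walk}
We have $\eta\,\E K=\E\tau_n$ and $\Pr[t=j]=u_j$. For $i\ne j$ the following hold.
\begin{enumerate}
\item[(i)] $\E[G_i\mid t=j]=0$.
\item[(ii)] $\E[L_i\mid t=j]\le2u_i$, and $\E[L_i\mid t=j]\to2u_i\ln\rho/(\rho-1)$ as $n\to\infty$.
\item[(iii)] $\E[R_i\mid t=j]\le(A(u)-1)\,u_i$.
\end{enumerate}
\end{lemma}

\begin{proof}
At a cut, the expected new value of $\tau$ is $\sum\frac{a'}{a}\frac{1-b'}{1+b}=\tau$, by \eqref{eq:halves}. A departure raises $\tau$ by $\eta$. Hence $\E\tau_n=\eta\,\E K$.

It also follows that a cut preserves $P$ in expectation. So does a departure, because $\sum_iu_i\bigl((1-\eta)u+\eta e_i\bigr)=u$. Thus $P$ is a martingale, and at every time it is the conditional distribution of $t$ given the steps so far. In particular $\Pr[t=j]=u_j$.

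(i) While the current leg is $i\ne j$, we have $P(j)=2u_jb/(1+b)$. By Bayes' rule, conditioning on $t=j$ changes \eqref{eq:prob} into $a'b'/(ab)=a'\beta'/(a\beta)$. The conditional expectation of $1/\beta'$ is therefore $\sum a'/(a\beta)=1/\beta$. No other step changes $G_i$, and initially $G_i=0$.

(ii) Let $K_i$ be the number of departures to leg $i$. Let $I_i$ be the indicator that the walk ends at positive depth on leg $i$. A cut on leg $i$ changes $L_i$ and $\ln b$ by the same amount, so
\[
L_i=(K_i-m_nI_i)\ln\rho .
\]
A departure goes to leg $i$ with probability $u_i$, and afterwards $P(j)=(1-\eta)u_j$. Hence
\[
\E[K_i\mid t=j]=u_i(1-\eta)\,\E K=\frac{2u_i}{\rho-1}\,\E\tau_n .
\]
Similarly, $\E[m_nI_i\mid t=j]=\E[m_n(1-\tau_n)I_i]$. We obtain
\[
\E[L_i\mid t=j]=\frac{2u_i\ln\rho}{\rho-1}\,\E\tau_n-\ln\rho\cdot\E[m_n(1-\tau_n)I_i]\ \le\ 2u_i .
\]

The transition probabilities of the depth and the current leg do not depend on $n$, so we may run that walk forever. Then $\tau$ is a bounded submartingale and converges almost surely. Every step changes the depth by one, so convergence forces $m_n\to\infty$. Thus $\tau_n\to1$, and $m_n(1-\tau_n)\le2m_n\rho^{-m_n}$ tends to $0$. Both sequences are uniformly bounded, which gives the limit.

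(iii) Let $\beta_*$ be the final shape of the active factor on leg $i$. Retired factors have shape $1/\rho$ and unused factors have shape $1$. Since $\ln\rho\le\rho-1$, we get
\[
G_i=1-1/\beta_*-R_i,\qquad\ln\beta_*\le L_i+R_i .
\]
Put $z=\E[R_i\mid t=j]$. By (i), Jensen's inequality and (ii),
\[
1-z=\E[1/\beta_*\mid t=j]\ \ge\ e^{-2u_i-z}.
\]
In particular $z<1$. This proves (iii) when $A(u)=1+1/\min_lu_l$.

The same inequality says that $\psi(z)\le2u_i$, where $\psi(z)=-\ln(1-z)-z$. The ratio $\psi(z)/z$ is increasing, and $\psi(0.7)>0.5$. Suppose that $u_i\ge1/4$ and $z>2.8u_i$. Then $z>0.7$, so $\psi(z)>\frac57z>2u_i$, a contradiction. This proves (iii) when $A(u)=3.8$.
\end{proof}

\subsection{The inequality for $W$}

\begin{proof}[Proof of Theorem~\ref{thm:W}]
We have $\lambda\ge0$ by Lemma~\ref{lem:neg}. Fix $\rho$ and $n$. The process has finitely many outcomes, and all sizes and shapes are rational with $\beta\ge1/\rho$. So when $N$ is a multiple of a suitable integer, every triple \eqref{eq:scale} that occurs is a factor. Let $\cL_0$ and $\cL_n$ be the initial and final lists.

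Consider a cut that turns a list $\cL$ into $\cL'$ or $\cL''$, with probabilities $\xi'$ and $\xi''$. By \eqref{eq:halves}, Lemma~\ref{lem:cut} and concavity of the logarithm,
\[
\ln F(W[\cL])\ \ge\ \xi'\ln\frac{F(W[\cL'])}{\xi'}+\xi''\ln\frac{F(W[\cL''])}{\xi''}.
\]
A departure does not change the list. Let $\Xi$ be the product of the probabilities \eqref{eq:prob} of the cuts that were made. Induction on the number of steps gives
\[
\ln F(W[\cL_0])\ \ge\ \E\bigl[\ln F(W[\cL_n])-\ln\Xi\bigr].
\]

On the left, $W[\cL_0]$ is the product of $W$ with $n$ copies of each $C_i(Nu)$. On the right, apply \eqref{eq:block} with the random index $t$. Subtract $3n\ln N$ from both sides and let $N\to\infty$. A final factor $c$ on leg $i$, with size $a_c$ and shape $\beta_c$, contributes $\ln\pi_i+\ln a_c+V_{it}(\beta_c)$, where we set $V_{ii}=0$. The terms $\ln\pi_i$ cancel against the left side. We are left with
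\begin{equation}\label{eq:two}
\ln F(W)\ \ge\ \E\Bigl[\sum_c\ln a_c-\ln\Xi\Bigr]+\sum_{i\ne j}u_j\,\E\Bigl[\sum_{c\text{ on leg }i}V_{ij}(\beta_c)\Bigm|t=j\Bigr],
\end{equation}
where the outer sum in the second term is over ordered pairs.

\emph{The first term.} By \eqref{eq:prob}, the quantity in brackets is the total increase of $-\ln(1+b)$ during cuts. We have $2/(1+b)=1+\tau$, and each departure raises $\ln(1+\tau)$ by $\ln(1+\eta)\le\eta$. So by Lemma~\ref{lem:walk} the first term is
\[
\E\bigl[\ln(1+\tau_n)-K\ln(1+\eta)\bigr]\ \ge\ \E\bigl[\ln(1+\tau_n)-\tau_n\bigr]\ \ge\ \ln2-1 .
\]
The last step holds because $\ln(1+\tau)-\tau$ decreases on $[0,1]$.

\emph{The second term.} Apply Lemma~\ref{lem:neg} to the retired factors and Lemma~\ref{lem:pos} to the others. This gives
\[
\sum_{c\text{ on leg }i}V_{ij}(\beta_c)\ \ge\ \gamma_{ij}L_i+\frac{G_i}{2}\ln\frac{\pi_j}{\pi_i}-R_i\Bigl(\frac{\lambda_i}{2u_j}+O(\rho-1)\Bigr).
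\]
By Lemma~\ref{lem:walk}(i) and (iii), and since $\lambda_i\ge0$, the second term of \eqref{eq:two} is at least
\[
\sum_{i\ne j}u_j\gamma_{ij}\,\E[L_i\mid t=j]-(A(u)-1)\sum_iu_i\lambda_i-O(\rho-1).
\]
The implied constant does not depend on $n$. Let $n\to\infty$ and then $\rho\to1$. By Lemma~\ref{lem:walk}(ii), the first sum tends to $\sum_{i\ne j}2\gamma_{ij}u_iu_j=1-\lambda$. By Lemma~\ref{lem:neg}, the second sum is $\lambda$. Altogether,
\[
\ln F(W)\ \ge\ (\ln2-1)+(1-\lambda)-(A(u)-1)\lambda=\ln2-A(u)\lambda .\qedhere
\]
\end{proof}

\subsection{The exponents $\omega(p)$ and $\alpha$}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The function $\omega_T$ is nondecreasing, so we may assume that $p\ge1/2$. Take $u=(1,p,p)/(1+2p)$. Since $\ob(p)=(1+2p)^2/(4p)$, every spectral point satisfies
\[
1-\lambda=\frac{\gamma_{12}+\gamma_{13}+p\gamma_{23}}{\ob(p)} .
\]
We have $A(u)=3.8$ for $p\le3/2$ and $A(u)=2p+2$ for $p>3/2$.

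Let $T=W^{\oplus r}$, so that $\AR(T)=2r$. If $\ln(2r)\ge A(u)$, then Theorem~\ref{thm:W} gives
\[
\ln F(T)\ \ge\ \ln(2r)-A(u)\lambda\ \ge\ (1-\lambda)\ln\AR(T).
\]
Lemma~\ref{lem:method} with $\nu=\ln\AR(T)/\ob(p)$ yields $\omega_T(p)\le\ob(p)$.

For $T=\CW_2^{\oplus r}$ we have $\AR(T)=4r$ and $F(T)=rF(W)^2$. The same argument applies if $\ln(4r)\ge2A(u)$. Finally, $\ln46>3.8$ and $\ln2000>7.6$.
\end{proof}

\begin{remark}\label{rem:100}
Suppose that $\omega=9/4$. Then some spectral point has $\gamma_{12}+\gamma_{13}+\gamma_{23}=9/4$. For this point, the nonnegative function $u\mapsto\lambda(F,u)$ vanishes at the uniform vector. Its derivative along the simplex must vanish there, which forces all $\gamma_{ij}=3/4$.

The tensor $\CW_q$ is a sum of three single terms and three matrices of rank $q$, so $F(\CW_q)\le3+3q^{3/4}$. For $q=100$ this is less than $q+2$. Hence $T=\CW_{100}^{\oplus r}$ has $F(T)<\AR(T)$ for every $r$. The barrier of \cite{CLLZ} then gives $\omega_T(1)\ge\frac94\ln\AR(T)/\ln F(T)>\frac94$.
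\end{remark}

\section{The dual exponent via a single Coppersmith--Winograd tensor}\label{sec:large}

\subsection{Evaluating the barrier}

Let $H$ be the Shannon entropy and $h$ the binary entropy, both with natural logarithms. For a probability vector $\theta$, Strassen's upper support functional \cite{Str91} satisfies
\[
\ln\zeta^\theta(T)\le\max_P\sum_i\theta_iH(P_i).
\]
Here $P$ ranges over the distributions on the support of $T$ in any fixed bases, and the $P_i$ are its marginals. The barrier for the dual exponent \cite[Theorem 1.2 and Section 4]{CLLZ} is
\[
\alpha_T\le B(T):=\max\Bigl\{0,\ \inf_{\theta:\,\theta_1<1}\ \frac{1}{1-\theta_1}\Bigl(\frac{2\ln\zeta^\theta(T)}{\ln\AR(T)}-1-\theta_1\Bigr)\Bigr\}.
\]

Suppose that leg $1$ of $T$ has exactly $\AR(T)$ variables, all occurring in $T$. For $\theta=(1-\delta,\delta/2,\delta/2)$, the expression under the infimum is at most
\[
\frac{1}{\ln\AR(T)}\max_P\Bigl(H(P_2)+H(P_3)-\frac{2(1-\delta)}{\delta}\bigl(\ln\AR(T)-H(P_1)\bigr)\Bigr)-1 .
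\]
As $\delta\to0$, every limit point of maximisers has uniform $P_1$. So the infimum is at most
\begin{equation}\label{eq:B}
\max_{P:\ P_1\text{ uniform}}\frac{H(P_2)+H(P_3)}{\ln\AR(T)}-1 .
\end{equation}

For $W$ with $P_1$ uniform, the probabilities of $y_1$ and $z_1$ add up to $1/2$. Hence $H(P_2)+H(P_3)\le2h(1/4)$. By subadditivity of entropy, the numerator in \eqref{eq:B} is at most $2\ln23+2h(1/4)$ for $W^{\oplus23}$, and at most $2\ln500+4h(1/4)$ for $(W\otimes W)^{\oplus500}$. In both cases $B(T)<0.932$.

Now let $T=\CW_q$ with $q\ge2$, and put $\eps=1/(q+2)$ and $[q]=\{1,\dots,q\}$. Let $P_1$ be uniform, and for $l=2,3$ let $\mu_l$ be the probability that the index on leg $l$ lies in $[q]$. Then $\mu_2+\mu_3\le q\eps+2\eps=1$. On each of these two legs the index $q+1$ has probability at most $\eps$. So $H(P_l)\le h(\eps)+\ln2+\mu_l\ln q$. Using $h(\eps)\le\eps(\ln(q+2)+1)$, we obtain
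\begin{equation}\label{eq:upper}
B(\CW_q)\ \le\ \frac{2\ln2+2h(\eps)+\ln q}{\ln(q+2)}-1\ \le\ \frac{2}{\log_2(q+2)}+4\eps .
\end{equation}

\subsection{A matching construction}

\begin{proof}[Proof of Theorem~\ref{thm:large}]
The upper bound is \eqref{eq:upper}. For the lower bound, let $F$ be any spectral point.

Strassen's tensor $S=\sum_{l=1}^qx_l(y_lz_0+y_0z_l)$ is a sum of two matrices of rank $q$ that share only leg $1$. Theorem~\ref{thm:cited}(i) and the AM--GM inequality give
\begin{equation}\label{eq:S}
F(S)\ \ge\ 2^{\gamma_{23}}\,q^{(\gamma_{12}+\gamma_{13})/2}.
\end{equation}
If $\gamma_{23}=0$, this holds because $S$ restricts to each of the two matrices. Separation is also applied to a tensor of Strassen in \cite[Section 4]{ABZ}.

Let $N=(q+2)M$. A \emph{pattern} is an ordered pair $(I,J)$ of disjoint $M$-element subsets of $\{1,\dots,N\}$. The number $Q$ of patterns satisfies
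\[
\lim_{M\to\infty}\frac{\ln Q}{N}=\sigma:=H(\eps,\eps,q\eps)=\ln(q+2)-q\eps\ln q .
\]
In $\CW_q^{\otimes N}\otimes\langle1,1,Q\rangle$, an $x$-variable is a word of length $N$. A $y$- or $z$-variable is a word together with a pattern, and the two patterns agree in every term. We keep the following variables and set the others to zero:
\begin{itemize}
\item the $x$-words with exactly $M$ letters $q+1$ and exactly $M$ letters $0$;
\item for the pattern $(I,J)$, the $y$- and $z$-words that are $0$ on $I$, lie in $[q]$ on $J$, and do not contain $q+1$.
\end{itemize}
In a surviving term, the $x$-word is $q+1$ on $I$ and $0$ on $J$. By counting, its other letters lie in $[q]$. So the $x$-word determines the pattern. What remains is a direct sum of $Q$ copies of $S^{\otimes qM}\otimes\langle1,1,q^M\rangle$. Apply $F$, use \eqref{eq:S} and let $M\to\infty$ to get
\[
\ln F(\CW_q)\ \ge\ (1-\gamma_{23})\,\sigma+\tfrac12(\gamma_{12}+\gamma_{13})\,q\eps\ln q+\gamma_{23}\,(q\eps\ln2+\eps\ln q).
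\]

For $u=(\frac12,\frac14,\frac14)$, the inequality $\lambda\ge0$ says that $1-\gamma_{23}\ge\frac12(\gamma_{12}+\gamma_{13})-\frac34\gamma_{23}$. Substituting this gives
\[
\ln F(\CW_q)\ge\tfrac12\ln(q+2)\,(\gamma_{12}+\gamma_{13}+p_q\gamma_{23}),
\]
where
\begin{equation}\label{eq:lower}
p_q=\frac{2q\eps\ln2+2\eps\ln q-\frac32\sigma}{\ln(q+2)} .
\end{equation}
If $p_q\ge0$, then Lemma~\ref{lem:method} gives $\omega_{\CW_q}(p_q)\le2$. So $\alpha_{\CW_q}\ge p_q$ in every case.

Finally, $q\eps=1-2\eps$ and $\sigma\le2\eps\ln(q+2)+2\eps$. For $q\ge2$ it follows that
\[
p_q\ \ge\ \frac{2}{\log_2(q+2)}-\eps\Bigl(3+\frac{3+4\ln2-2\ln q}{\ln(q+2)}\Bigr)\ \ge\ \frac{2}{\log_2(q+2)}-7\eps .\qedhere
\]
\end{proof}

\end{document}
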